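# Reduced Krylov Bases and Kolmogorov Widths on Star-Shaped Parameter Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares reduced Krylov bases with the best subspaces for the individual parametric problem. We assume affine parameter dependence, exact arithmetic, an exact preconditioner at one reference parameter, and a parameter set that is star-shaped about that parameter.

For positive-definite problems with two affine terms, Li, Zikatanov and Zuo proved that the reduced conjugate gradient basis obeys the classical conjugate gradient bound. We show that the same method reaches the relative Kolmogorov $n$-width with $\lceil4\sqrt\kappa\,\rceil n$ vectors, for every $n$, where $\kappa$ bounds the preconditioned condition numbers. The order $\sqrt\kappa\,n$ is sharp. An analogous upper bound holds for nonsymmetric problems under a field-of-values condition.

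Under that condition we also treat any number $J$ of affine terms. If the $n$-width is at most $\delta$, an adaptive method reaches accuracy $O(\delta)$ with $O(n\sqrt{JL}+nJ\log L)$ preconditioner applications, where $L=2+\log(1/\delta)$. The corresponding bound for greedy selection with iteratively computed snapshots is $O(nL+nJ\log L)$.

**Key words.** reduced basis method, Krylov subspace, conjugate gradient method, Kolmogorov width, greedy algorithm

## 1. Introduction

Many-query simulations require the solutions of a large family of discretized PDEs $A(\mu)u_\mu=f$, $\mu\in\mathcal P$, where $A(\mu)=\sum_{j=1}^J\theta_j(\mu)A_j$. A reduced basis method builds one small subspace offline and solves every instance in it online. The best accuracy available in dimension $n$ is the Kolmogorov width $d_n$ of the solution set. Greedy snapshot methods are judged against this benchmark [4, 7]. For example, $2n$ weak greedy snapshots give an error $O(\sqrt{d_n})$ [7]. Each snapshot, however, costs a full iterative solve.

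Li, Zikatanov and Zuo [12] replace the snapshots by Krylov vectors, each costing one application of $B=A(\mu_0)^{-1}$. Their main result [12, Theorem 2.3] concerns the Reduced Conjugate Gradient Basis Method (RCGBM) for $J=2$. With $m$ vectors, its relative energy error is at most
$$2q(\mu)^m,\qquad q(\mu)=\frac{\sqrt{\kappa(\mu)}-1}{\sqrt{\kappa(\mu)}+1},\qquad \kappa(\mu)=\kappa(BA(\mu)).\tag{1.1}$$
This gives an upper bound for $d_n$. It does not say whether the Krylov basis is competitive when $d_n$ is much smaller than that bound.

In this work we prove estimates in the opposite direction. They assume $B=A(\mu_0)^{-1}$, exact arithmetic, and the star-shapedness condition (S) of Section 2. Widths are measured in relative error.

1. For $J=2$ and positive-definite matrices, the unchanged RCGBM has error at most
$$\min\{1,2q(\mu)^{m-kn}\}\,d_n,\qquad k=\lceil4\sqrt{\kappa(\mu)}\,\rceil,$$
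for every $n\le m/k$ (Theorem 2.2). The case $n=0$ gives (1.1). The order of $k$ cannot be lowered (Theorem 2.3).
2. For $J=2$ and a field-of-values condition, the GMRES-type method of [12] reaches $d_n$ with $O(n)$ vectors (Theorem 3.1).
3. For arbitrary $J$ and the same condition, an adaptive method reaches $O(\delta)$ with $O(n\sqrt{JL}+nJ\log L)$ applications of $B$ whenever $d_n\le\delta$ (Theorem 4.4). Here $L=2+\log(1/\delta)$. The count excludes the parameter search and the remaining linear algebra.

Several earlier methods handle $J>2$. Power series spaces have dimension $O(L^{J-1})$, whatever the actual width [3]. Compound Krylov spaces [1] inherit the conjugate gradient bound and can be truncated, and low-rank tensor Krylov methods [11] truncate their iterates. The best count in terms of the actual width that we know how to obtain from earlier work is $O(nL+nJ\log L)$. It comes from combining [7] with a warm-started iterative solver. For fixed $J$, our result replaces the factor $L$ by $\sqrt L$. We do not know whether $\sqrt L$ is necessary.

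The new observation for general $J$ is a dichotomy on the segment from $\mu_0$ to a badly approximated parameter. Either a combination of known residuals is already an accurate new direction, or one Krylov sweep yields many new directions.

The other ingredients are classical. Lemma 2.1 uses a divided-difference argument from rational approximation of Stieltjes functions (cf. [6]). Products of deflating and Chebyshev factors appear in [2], and worst-case loads for conjugate gradients in [8]. The determinant arguments of Section 4 are inspired by [7] and by Szegő's prediction theory [9].

Section 2 treats positive-definite problems with two terms, Section 3 nonsymmetric problems with two terms, and Section 4 arbitrary $J$. The paper is theoretical and reports no experiments.

## 2. Parametric Elliptic Problems

Consider the invertible systems
$$A(\mu)u_\mu=\big(\theta_1(\mu)A_1+\dots+\theta_J(\mu)A_J\big)u_\mu=f\ne0\quad\text{in }\mathbb R^N .$$
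Fix $\mu_0\in\mathcal P$ and set $B=A(\mu_0)^{-1}$ and $g=Bf$. No constant below depends on $N$. Throughout the paper we assume:

> **(S)** For all $\mu\in\mathcal P$ and $s\in[0,1]$, the matrix $(1-s)A(\mu_0)+sA(\mu)$ is a positive multiple of $A(\mu')$ for some $\mu'\in\mathcal P$.

This holds when $\theta(\mathcal P)$ is convex. For $J=2$ and symmetric positive-definite (SPD) matrices, it also holds whenever $\mathcal P$ is connected and $\theta$ is continuous. Indeed, the directions of $\theta(\mu)$ then form an arc in an open half-plane. Some such assumption is needed, because a two-point parameter set has $d_2=0$.

Given norms $\|\cdot\|_\mu$, the relative Kolmogorov width is
$$d_n=\min_{\dim W\le n}\ \sup_{\mu\in\mathcal P}\ \min_{w\in W}\frac{\|u_\mu-w\|_\mu}{\|u_\mu\|_\mu}.\tag{2.1}$$
The outer minimum exists by compactness and lower semicontinuity, and $d_0=1$. In this section every $A(\mu)$ is SPD, and $d_n^E$ denotes (2.1) for the energy norms $\|\cdot\|_{A(\mu)}$.

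Let $J=2$ and choose $\mu_1$ with $\theta(\mu_0),\theta(\mu_1)$ linearly independent. The RCGBM of [12] returns the Galerkin solution $\hat u_\mu$ in
$$\mathcal K_m={\rm Span}\{g,BA(\mu_1)g,\dots,(BA(\mu_1))^{m-1}g\}.$$
Every $BA(\mu)$ is a linear combination of $I$ and $BA(\mu_1)$. Hence $\mathcal K_m$ contains the $m$-th Krylov space of $BA(\mu)$ and $g$, which is the invariance observed in [12].

### 2.1. Convergence of the RCGBM

Fix $\mu$. The matrix $BA(\mu)$ is self-adjoint in the $A(\mu_0)$ inner product. Let $a\le b$ be its extreme eigenvalues, so that $\kappa(\mu)=b/a$, and let $\nu$ be the spectral measure of $g$. Then
$$\|u_\mu\|_{A(\mu)}^2=\int\frac{d\nu}{\lambda},\qquad \|u_\mu-\hat u_\mu\|_{A(\mu)}^2=\min_{\deg p\le m,\ p(0)=1}\int p(\lambda)^2\frac{d\nu}{\lambda}.\tag{2.2}$$

Let $T_l$ be the Chebyshev polynomial of degree $l\ge1$. Let $0=t_0<\dots<t_l=a$ be its extreme points, mapped to $[0,a]$. Then
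$$\sum_{j=0}^l\prod_{i\ne j}|t_j-t_i|^{-1}=\tfrac12(4/a)^l.\tag{2.3}$$
Indeed, the left side is the $l$-th divided difference of $T_l(2t/a-1)$, and the right side is its leading coefficient.

The next lemma extracts a polynomial from an optimal subspace.

**Lemma 2.1.** *For $1\le n\le N$ there is a polynomial $\pi$ of degree $n$ with $\pi(0)=1$ and*
$$\int\frac{\pi(\lambda)^2}{\lambda^{2n}}\,\frac{d\nu}{\lambda}\le\Big(\frac{16}{a}\Big)^{2n}(d_n^E)^2\,\|u_\mu\|_{A(\mu)}^2 .$$

*Proof.* Let $W$ be an optimal space of dimension $n$. For $t\ge0$, the solution of $(A(\mu)+tA(\mu_0))u=f$ and its Galerkin approximation in $W$ have squared energy norms
$$F(t)=\int\frac{d\nu}{\lambda+t},\qquad F_W(t)=\sum_{i=1}^n\frac{w_i}{\vartheta_i+t}.$$
Here $\vartheta_i\in[a,b]$ are the Ritz values of $BA(\mu)$ on $W$, and $w_i\ge0$. The difference $F-F_W$ is the squared Galerkin error. Relative errors do not change when the matrix is scaled, so (S) gives
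$$0\le F(t)-F_W(t)\le(d_n^E)^2F(t)\le(d_n^E)^2F(0).$$

Put $\pi(\lambda)=\prod_i(1-\lambda/\vartheta_i)$. Both $\pi(-t)^2F_W(t)$ and $(\pi(-t)^2-\pi(\lambda)^2)/(\lambda+t)$ are polynomials in $t$ of degree less than $2n$. Taking the divided difference at the points in (2.3) with $l=2n$, we obtain
$$[t_0,\dots,t_{2n}]\Big(\pi(-t)^2\big(F(t)-F_W(t)\big)\Big)=\int\frac{\pi(\lambda)^2\,d\nu}{\prod_{j=0}^{2n}(\lambda+t_j)}.$$
On $[0,a]$ we have $0<\pi(-t)\le2^n$. By (2.3), the left side is at most $(8/a)^{2n}(d_n^E)^2F(0)$. On the right side, $t_0=0$ and $t_j\le\lambda$, so the denominator is at most $\lambda(2\lambda)^{2n}$. ∎

**Theorem 2.2.** *Let $J=2$, let every $A(\mu)$ be SPD, and assume (S). Let $\theta(\mu_0),\theta(\mu_1)$ be linearly independent. For $\mu\in\mathcal P$ put $k=\lceil4\sqrt{\kappa(\mu)}\,\rceil$. Then, for every integer $0\le n\le m/k$, the RCGBM solution satisfies*
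$$\|u_\mu-\hat u_\mu\|_{A(\mu)}\le\min\{1,2q(\mu)^{m-kn}\}\;d_n^E\,\|u_\mu\|_{A(\mu)}.$$

*Proof.* If $n>N$, the error vanishes. Let $1\le n\le N$. The polynomial
$$\psi(\lambda)=\frac{b\,\big(1-T_k(1-2\lambda/b)\big)}{2k^2\lambda}$$
has degree $k-1$, and $\psi(0)=1$ because $T_k'(1)=k^2$. On $[a,b]$,
$$0\le\psi(\lambda)\le\frac{b}{k^2\lambda}\le\frac{a}{16\lambda}.$$
Thus $p_1=\pi\psi^n$ has degree at most $kn$ and $p_1(0)=1$. Lemma 2.1 gives
$$\int p_1^2\,\frac{d\nu}\lambda\le(d_n^E)^2\|u_\mu\|_{A(\mu)}^2.$$
For $n=0$ the same holds with $p_1=1$.

Let $p_2$ be the Chebyshev residual polynomial of degree $m-kn$ for $[a,b]$. It satisfies $p_2(0)=1$ and $|p_2|\le\min\{1,2q(\mu)^{m-kn}\}$ on $[a,b]$. Inserting $p_1p_2$ into (2.2) completes the proof. ∎

Let $\sigma_m$ be the supremum over $\mathcal P$ of the relative energy error of the RCGBM. If $\kappa(\mu)\le\kappa$ on $\mathcal P$, then
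$$d_m^E\le\sigma_m\le d^E_{\lfloor m/\lceil4\sqrt\kappa\,\rceil\rfloor}.$$
The error sequence and the width sequence therefore agree up to a rescaling of the index. This includes superexponential decay, which (1.1) cannot detect.

### 2.2. Sharpness

**Theorem 2.3.** *Let $\kappa\ge4$, $n\ge1$ and $1\le m\le\sqrt\kappa\,n/150$. There is a problem satisfying the assumptions of Theorem 2.2, with $\kappa(\mu)\le\kappa$ on $\mathcal P$, for which $\sigma_m>2^nd_n^E$.*

*Proof.* Take $\mathcal P=[0,1]$, $\mu_0=0$, $\mu_1=1$ and $A(\mu)=(1-\mu)I+\mu A_2$ with $A_2$ diagonal. Any finitely supported measure $\nu$ on $[1,\kappa]$ can be realized as the spectral measure at $\mu=1$.

Let $\nu_0$ be the uniform probability measure on points $1=\lambda_1<\dots<\lambda_n\le2$. Let $\mathcal Q$ be the set of polynomials $p$ of degree at most $m$ that vanish at these points and satisfy $p(0)=1$. If $\mathcal Q$ is empty, then $\nu=\nu_0$ gives $d_n^E=0<\sigma_m$.

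Otherwise, let $p\in\mathcal Q$ and put
$$M(p)=\max_{[4,\kappa]}\frac{|p(\lambda)|}{\sqrt\lambda},\qquad R(x)=\frac{p(x^2)}{1-x},\qquad S=\max_{[-\sqrt\kappa,\sqrt\kappa]}|R|.$$
The polynomial $R$ has degree less than $2m$, vanishes at the $n$ points $-\sqrt{\lambda_i}$, and satisfies $R(0)=1$. Bernstein's growth estimate on ellipses gives $|R(z)|\le Se^{2m|z|/\sqrt\kappa}$ for $z\in\mathbb C$. The maximum principle for $R(z)/\prod_i(z+\sqrt{\lambda_i})$ on $|z|\le50$ then yields
$$|R(x)|\le(4/48)^ne^{100m/\sqrt\kappa}S\le6^{-n}S,\qquad|x|\le2 .$$
Hence $S\ge6^n$, and $S$ is attained where $|x|\ge2$. There $|1-x|\ge|x|/2$, so $M(p)\ge S/2\ge3^n$.

Let $p_*$ minimize $M$ on $\mathcal Q$. By the characterization of best uniform approximation [13], there is a finitely supported probability measure $\nu_1$ on the extremal points of $|p_*|/\sqrt\lambda$ in $[4,\kappa]$ such that $\int p_*(p-p_*)\lambda^{-1}d\nu_1=0$ for all $p\in\mathcal Q$. Consequently,
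$$\int p^2\lambda^{-1}d\nu_1\ge M(p_*)^2\ge9^n,\qquad p\in\mathcal Q.\tag{2.4}$$

Take $\nu=\nu_0+\varepsilon^2\nu_1$. The span of the eigenvectors for $\lambda_1,\dots,\lambda_n$ shows that $d_n^E\le\varepsilon$, because the support of $\nu_1$ lies to the right of that of $\nu_0$.

Suppose that $\sigma_m\le2^n\varepsilon$ along a sequence $\varepsilon\to0$. Since $\int\lambda^{-1}d\nu\le1+\varepsilon^2$, the minimizers in (2.2) at $\mu=1$ tend to zero on ${\rm supp}\,\nu_0$ and stay bounded on ${\rm supp}\,\nu_1$. The value vectors of admissible polynomials on these finite sets form a closed affine space. A subsequence therefore produces $p\in\mathcal Q$ with $\int p^2\lambda^{-1}d\nu_1\le4^n$, contradicting (2.4). ∎

## 3. Nonsymmetric Parametric PDEs

From now on $A(\mu)$ need not be symmetric. Fix an inner product $(\cdot,\cdot)$ on $\mathbb R^N$ with norm $\|\cdot\|$, and scale $f$ so that $\|g\|=1$. Besides (S), we assume:

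> **(F)** There are $\rho\in(0,1)$ and numbers $\omega(\mu)>0$ such that $X_\mu=I-\omega(\mu)BA(\mu)$ satisfies $\|X_\mu\|\le\rho$ for all $\mu\in\mathcal P$.

The field-of-values bounds $(BA(\mu)v,v)\ge\gamma\|v\|^2$ and $\|BA(\mu)\|\le\Gamma$, with $0<\gamma<\Gamma$, imply (F). One takes $\omega=\gamma/\Gamma^2$ and $\rho=(1-\gamma^2/\Gamma^2)^{1/2}$. In particular, SPD problems with $\kappa(\mu)\le\kappa$ satisfy (F) in the $A(\mu_0)$ inner product.

Let $d_n^R$ denote (2.1) for the residual norms $\|v\|_\mu=\|BA(\mu)v\|$. In the SPD case just mentioned, relative residual errors and relative energy errors differ by at most a factor $\sqrt\kappa$.

By (S), each $I-sX_\mu$ with $s\in[0,1]$ is a positive multiple of some $BA(\mu')$. Also $\|(I-sX_\mu)^{-1}\|\le1/(1-\rho)$. An optimal space $W$ therefore satisfies
$${\rm dist}(x,W)\le\frac{d_n^R}{1-\rho}\quad\text{for all }x\in\mathcal M:=\{(I-sX_\mu)^{-1}g:\ \mu\in\mathcal P,\ s\in[0,1]\}.\tag{3.1}$$

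The method ${\rm RKBM}_1$ of [12] minimizes $\|g-BA(\mu)v\|$ over $v\in\mathcal K_m$. The case $n=0$ below is the estimate of [12, Theorem 3.1].

**Theorem 3.1.** *Let $J=2$, assume (S) and (F), and let $\theta(\mu_0),\theta(\mu_1)$ be linearly independent. For $\mu\in\mathcal P$ and $0\le n\le m$, the ${\rm RKBM}_1$ solution satisfies*
$$\|BA(\mu)(u_\mu-\hat u_\mu)\|\le\rho^{m-n}\Big(\frac{48}{(1-\rho)^2}\Big)^nd_n^R .$$
*In particular, the error is at most $d_n^R$ once $m\ge C(\rho)n$.*

*Proof.* Write $X=X_\mu$. The error is at most $\|X^{m-n}p(X)g\|$ for any real polynomial $p$ with $\deg p\le n$ and $p(1)=1$. For $n=0$, take $p=1$.

For $n\ge1$, let $s_0=0,\dots,s_n$ be the points in (2.3) with $a=1$ and $l=n$. The projections of the $n+1$ vectors $(I-s_iX)^{-1}g$ onto $W$ are linearly dependent. By (3.1), there are real $c_i$ with
$$\sum_i|c_i|=1,\qquad\Big\|\sum_ic_i(I-s_iX)^{-1}g\Big\|\le\frac{d_n^R}{1-\rho}.$$
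Thus $H(x)=\sum_ic_i\prod_{j\ne i}(1-s_jx)$ satisfies $\|H(X)g\|\le2^nd_n^R/(1-\rho)$.

The reversed polynomial $s^nH(1/s)$ takes the value $c_i\prod_{j\ne i}(s_i-s_j)$ at $s_i$. By (2.3), the absolute values of the coefficients of $H$ sum to at least $4^{-n}$. Put $\rho'=(1+\rho)/2$ and factor
$$H(x)=\beta\prod_{|x_i|\le\rho'}(x-x_i)\prod_{|x_i|>\rho'}(1-x/x_i).$$
In each linear factor the absolute values of the coefficients sum to at most $3$. Hence $|\beta|\ge12^{-n}$.

For roots in the first product, $|1-x_i|^{-1}\le2/(1-\rho)$. For roots in the second, $\|(I-X/x_i)^{-1}\|\le2/(1-\rho)$. The real polynomial $p(x)=\prod_{|x_i|\le\rho'}(x-x_i)/(1-x_i)$ therefore satisfies
$$\|p(X)g\|\le12^n\Big(\frac2{1-\rho}\Big)^n\frac{2^nd_n^R}{1-\rho}\le\Big(\frac{48}{(1-\rho)^2}\Big)^nd_n^R.\qquad∎$$

## 4. Parametric PDEs with Multiple Parameters

For $J>2$ the Krylov spaces depend on $\mu$, so we build the basis adaptively. Assume (S) and (F), and increase $\rho$ if necessary so that $\rho\ge1/2$.

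Let $V\ni g$ be the current space, $P$ the orthogonal projection onto it, and $P^\perp=I-P$. Define $\hat u_\mu\in V$ by
$$r_\mu:=g-BA(\mu)\hat u_\mu\perp V.\tag{4.1}$$
In the SPD case with the $A(\mu_0)$ inner product, this is the usual Galerkin solution.

For a selected $\mu$, write $X=X_\mu$. For $s\in[0,1]$ set
$$u(s)=(I-sX)^{-1}g,\qquad e(s)=u(s)-(I-sPX)^{-1}g,\qquad r(s)=(I-sX)e(s).$$
Then $r(s)\perp V$ and $r(1)=r_\mu$. By (S), each $r(s)$ equals $r_{\mu'}$ for some $\mu'\in\mathcal P$. Once $BA_jv$ is stored for every $j$ and every basis vector $v$, all these residuals are available without applying $B$.

For nodes $s_1,\dots,s_h\in[0,1]$ and $\phi\in\mathbb R^h$ with Euclidean norm $|\phi|$, define the moments
$$y_j=\sum_i\phi_is_i^jr(s_i),\qquad z_j=\sum_i\phi_is_i^je(s_i),\qquad j\ge0.$$
The $y_j$ are known, and
$$z_j=y_j+Xz_{j+1}.\tag{4.2}$$
For a sequence of vectors $v=(v_l)$, put $[v]_j^2=\sum_{l\ge j}\rho^l\|v_l\|^2$. Let $\sum_{j<h}\ell_{ij}s^j$ be the Lagrange polynomial of the node $s_i$.

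**Algorithm 4.1 (adaptive reduced Krylov basis).**

*Input:* $\rho$ and $\omega$ from (F), a tolerance $\delta\in(0,1)$, and a positive integer $K$.

*Offline stage:* Set $V={\rm Span}\{g\}$. Let $D$ be the least integer with $\rho^D\le(1-\rho)\delta$. Repeat the following pass.

1. Compute $BA_1v,\dots,BA_Jv$ for each new basis vector $v$. Choose $\mu$ with $\eta:=\|r_\mu\|\ge\frac12\sup_{\mu'}\|r_{\mu'}\|$. Stop if $\eta\le e^K\delta$.

2. Let the *level* $G$ be the power of two with $\delta e^G\le\eta<\delta e^{2G}$. Put
$$\tau=\delta e^{G/2},\qquad\alpha=\Big(\frac G{24D}\Big)^2,\qquad h=1+\Big\lfloor\frac G{8\log(22/\alpha)}\Big\rfloor.$$
Choose $s_1<\dots<s_h$ in $[0,1]$ with $s_{i+1}-s_i\ge\alpha/h$ and $\|r(s_i)\|\ge\delta e^{3G/4}$.

3. Compute
$$\Lambda^2=\max_{\phi\ne0}\frac{\|y_0\|^2}{\tau^2|\phi|^2+[y]_1^2}.$$

4. *Residual step.* If $\Lambda\ge\exp(K\sqrt{Jh})$, add to $V$ the vector $y_0$ of a maximizing $\phi$.

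5. *Sweep.* Otherwise take $\phi=(1,\dots,1)$ and $\tilde z_{KG}=0$, and compute
$$\tilde z_j=y_j+X\tilde z_{j+1},\qquad j=KG-1,\dots,0.$$
Put $\tilde e_i=\sum_{j<h}\ell_{ij}\tilde z_j$. Add to $V$ the left singular vectors of $Y=[P^\perp\tilde e_1,\dots,P^\perp\tilde e_h]$ whose singular values exceed $\tau$.

*Online stage:* Solve (4.1).

Step 3 is a generalized eigenvalue problem of size $h$, because
$$[y]_1^2=\sum_{i,l}\phi_i\phi_l\,(r(s_i),r(s_l))\,\frac{\rho s_is_l}{1-\rho s_is_l}.$$
Apart from the computation of $g$, the matrix $B$ is applied $J$ times per basis vector and at most $KG$ times per sweep.

### 4.1. Analysis of One Pass

Below, $C$ and $c$ are positive constants depending only on $\rho$. We take $K$ sufficiently large in terms of $\rho$. Every level satisfies $G>K/2$, so $G$ is large as well. In particular $G\ge12$.

**Lemma 4.1.** *The nodes in Step 2 exist, $h\le G\le D$, and*
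$$[y]_0\ge\tau e^{G/8}|\phi|\quad\text{for all }\phi\in\mathbb R^h.\tag{4.3}$$
*In a sweep, $\|e(s_i)-\tilde e_i\|\le\delta$ for all $i$.*

*Proof.* We have
$$r(s)=\sum_{j\ge1}s^jP^\perp X(PX)^{j-1}g.$$
Hence $\eta\le1/(1-\rho)\le\delta\rho^{-D}$, which gives $G\le D$. The bound $h\le G$ follows from the definition of $h$.

Let $r_D$ be the series truncated at degree $D$. It differs from $r$ by at most $\delta$ on $[0,1]$. Let
$$E=\{s\in[0,1]:\|r(s)\|\ge\delta e^{3G/4}\},\qquad p(s)=(r_D(s),r(1))/\eta.$$
Then $p(1)\ge\delta e^G/2$, and $|p|\le2\delta e^{3G/4}$ on $[0,1]\setminus E$.

We use the Remez inequality [5, Section 5.1]. If a real polynomial of degree at most $D$ is bounded by $1$ on a subset of $[0,1]$ of measure at least $1-\alpha$, then on all of $[0,1]$ it is bounded by $T_D\big(\frac{1+\alpha}{1-\alpha}\big)$. Here
$$T_D\Big(\frac{1+\alpha}{1-\alpha}\Big)\le\Big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big)^D\le e^{3D\sqrt\alpha}=e^{G/8}.$$
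If $|E|<\alpha$, it follows that $e^{G/8}\le4$, which is false. Thus $|E|\ge\alpha$, and the nodes can be selected in $E$ from left to right.

The spacing of the nodes and the inequality $h^{h-1}/(h-1)!\le e^{h-1}$ give
$$\sum_j|\ell_{ij}|\le\frac{(2h/\alpha)^{h-1}}{(i-1)!\,(h-i)!}\le\Big(\frac{11}\alpha\Big)^{h-1}\le2^{1-h}e^{G/8}.\tag{4.4}$$
Now $\phi_ir(s_i)=\sum_{j<h}\ell_{ij}y_j$, and $\|y_j\|\le2^{(h-1)/2}[y]_0$ for $j<h$. Since $\sqrt h\le2^{(h-1)/2}$, we obtain $\delta e^{3G/4}|\phi|\le e^{G/8}[y]_0$. This is (4.3).

In a sweep, $e(s_i)=\sum_{j<h}\ell_{ij}z_j$, and (4.2) gives $z_j-\tilde z_j=X^{KG-j}z_{KG}$. Moreover $\|e(s)\|\le2\eta/(1-\rho)$. By (4.4), for $K$ large,
$$\|e(s_i)-\tilde e_i\|\le e^{G/8}\rho^{(K-1)G}\,\frac{2G\delta e^{2G}}{1-\rho}\le\delta.\qquad∎$$

The next lemma is the dichotomy: if $\Lambda$ is small, the sweep is productive.

**Lemma 4.2.** *If a sweep adds $k$ vectors, then $h\le Ck\log(2+\Lambda)$.*

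*Proof.* We have $\sum_{l\ge j}\rho^l\|Xz_{l+1}\|^2\le\rho[z]_{j+1}^2$. Together with (4.2) and $Py_l=0$, this gives
$$(1-\sqrt\rho)[z]_j\le[y]_j\le2[z]_j,\qquad(1-\rho)[z]_j^2\le[P^\perp z]_j^2,\qquad\|z_0-y_0\|\le C[y]_1.\tag{4.5}$$

Let $\Pi$ be the orthogonal projection onto the span of the $k$ added vectors. The other singular values of $Y$ are at most $\tau$. By Lemma 4.1,
$$\|(P^\perp-\Pi)z_l\|\le(\tau+\sqrt h\,\delta)|\phi|\le2\tau|\phi|\quad\text{for all }l.$$
Consider the positive-definite quadratic forms
$$Q_j(\phi)=\tau^2|\phi|^2+[\Pi z]_j^2$$
on $\mathbb R^h$. By the last estimate and (4.5),
$$cQ_j(\phi)\le\tau^2|\phi|^2+[y]_j^2\le CQ_j(\phi).\tag{4.6}$$

The definition of $\Lambda$, (4.5) and (4.6) imply
$$\|\Pi z_0\|^2\le C(1+\Lambda)^2Q_1(\phi)\quad\text{for all }\phi.$$
Replace $\phi_i$ by $\rho^{j/2}s_i^j\phi_i$. This does not increase $|\phi|$, and it replaces $z_l$ by $\rho^{j/2}z_{l+j}$. Therefore
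$$Q_j(\phi)-Q_{j+1}(\phi)=\rho^j\|\Pi z_j\|^2\le C(1+\Lambda)^2Q_{j+1}(\phi).$$
The form on the left is positive semidefinite of rank at most $k$. Hence
$$\log\det Q_j-\log\det Q_{j+1}\le Ck\log(2+\Lambda).\tag{4.7}$$

It remains to compare the two ends of this chain. Since $\|z_l\|\le C\sqrt h\,\tau e^{3G/2}|\phi|$, there is $j_0\le CG$ with $Q_{j_0}(\phi)\le2\tau^2|\phi|^2$. By (4.3) and (4.6),
$$Q_0(\phi)\ge ce^{G/4}\tau^2|\phi|^2\ge2e^{G/8}\tau^2|\phi|^2.$$
Summing (4.7) over $0\le j<j_0$ yields $hG/8\le CGk\log(2+\Lambda)$. ∎

### 4.2. Convergence and Cost

We measure progress by a volume on an optimal subspace. The algorithm does not need to know this subspace or its dimension.

**Lemma 4.3.** *Suppose that $d_n^R\le\delta$. For each $t\ge\delta$ there is a function $\Psi_t\ge0$ on subspaces, nonincreasing under enlargement, with the following properties.*

*(a) At the start of a pass of level $G$, $\Psi_t(V)\le CnG$.*

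*(b) A residual step lowers $\Psi_\tau$ by at least $\sqrt{Jh}$.*

*(c) A sweep that adds $k$ vectors lowers $\Psi_\delta$ by at least $kG/4$.*

*Proof.* Take $W$ as in (3.1), with orthogonal projection $P_W$, and let $S$ be the closure of $P_W\mathcal M$. We may assume that the compact set $S$ spans $W$. Let $n'=\dim W\le n$.

The Kiefer–Wolfowitz theorem [10] provides a probability measure $\xi$ on $S$ such that $\Sigma=\int w\otimes w\,d\xi$ is invertible on $W$ and
$$|w|_*^2:=(\Sigma^{-1}w,w)/n'\le1,\qquad w\in S.$$
On $W$ define
$$F_{t,V}(w)=|w|_*^2+t^{-2}{\rm dist}(w,V)^2,\qquad\Psi_t(V)=\tfrac12\log\det F_{t,V},$$
where the determinant is taken in a $|\cdot|_*$-orthonormal basis. Then $\Psi_t$ is nonnegative and nonincreasing.

For (a), note that every $w\in S$ has ${\rm dist}(w,V)\le C(\eta+\delta)$. Hence
$${\rm tr}\,F_{t,V}=n'+n't^{-2}\int{\rm dist}(w,V)^2d\xi\le n'(1+Ce^{4G}).$$
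The arithmetic-geometric mean inequality gives (a).

Let $V'$ be the space after the pass. All eigenvalues of $F_{t,V}$ relative to $F_{t,V'}$ are at least $1$. By the min-max principle, if $F_{t,V}\ge R^2F_{t,V'}$ on a subspace of dimension $k$, then
$$\Psi_t(V)-\Psi_t(V')\ge k\log R.\tag{4.8}$$
For $\phi\in\mathbb R^h$, put $x=\sum_i\phi_iu(s_i)$ and $w=P_Wx$. Then
$$x-z_0\in V,\qquad|w|_*\le\sqrt h\,|\phi|,\qquad\|x-w\|\le C\sqrt h\,\delta|\phi|.\tag{4.9}$$

For (b), scale the maximizer so that $\tau^2|\phi|^2+[y]_1^2=\tau^2$. Then $|\phi|\le1$ and $\|y_0\|=\Lambda\tau$. By (4.5), $\|z_0-y_0\|\le C\tau$. Since $y_0\perp V$ and $y_0\in V'$, (4.9) gives
$$F_{\tau,V'}(w)^{1/2}\le C\sqrt h,\qquad F_{\tau,V}(w)^{1/2}\ge\Lambda-C\sqrt h.$$
As $\Lambda\ge\exp(K\sqrt{Jh})$ and $K$ is large, (4.8) applies with $k=1$ and $R=\exp(\sqrt{Jh})$.

For (c), let $\phi$ lie in the span of the $k$ leading right singular vectors of $Y$. Then $Y\phi\in V'$ and $\|Y\phi\|\ge\tau|\phi|$. By Lemma 4.1, $\|P^\perp z_0-Y\phi\|\le\sqrt h\,\delta|\phi|$. Hence (4.9) gives
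$$F_{\delta,V'}(w)^{1/2}\le C\sqrt h\,|\phi|,\qquad F_{\delta,V}(w)^{1/2}\ge(e^{G/2}-C\sqrt h)|\phi|.$$
Since $h\le G$ and $G$ is large, the map $\phi\mapsto w$ is injective on this span, and (4.8) applies with $R=e^{G/4}$. ∎

**Theorem 4.4.** *Let $J$ be arbitrary and assume (S) and (F). There are $K$ and $C$, depending only on $\rho$, with the following property. Let $\delta\in(0,1)$, put $L=2+\log(1/\delta)$, and let $n\ge1$ satisfy $d_n^R\le\delta$. Then Algorithm 4.1 stops after at most*
$$Cn\big(\sqrt{JL}+J\log L\big)$$
*applications of $B$. Its output satisfies*
$$\sup_{\mu\in\mathcal P}\|BA(\mu)(u_\mu-\hat u_\mu)\|\le C\delta\|Bf\|,\qquad\dim V\le Cn\big(\sqrt{L/J}+\log L\big).$$

*Proof.* Fix $K$ as required by the lemmas, and let $C$ depend on it from now on. When the algorithm stops, all residuals are at most $2e^K\delta$, which is the error bound.

Consider all passes of one level $G$. They need not be consecutive, but they share the same $\tau$ and $h$. At the first of them, $\Psi_\tau$ and $\Psi_\delta$ are at most $CnG$. Neither function increases afterwards.

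By Lemma 4.3, this level has at most $CnG/\sqrt{Jh}$ residual steps, and its sweeps add at most $Cn$ vectors in total. In a sweep $\Lambda<\exp(K\sqrt{Jh})$, so Lemma 4.2 shows that it adds at least $c\sqrt{h/J}$ vectors. The level therefore has at most $Cn\sqrt{J/h}$ sweeps.

Each added vector costs $J$ applications of $B$, and each sweep at most $KG$ more. The level thus adds at most $Cn(G/\sqrt{Jh}+1)$ vectors and costs at most
$$Cn\big(G\sqrt{J/h}+J\big)$$
applications.

By the definition of $h$, we have $G/\sqrt h\le C\sqrt{G\log(2D/G)}$. The levels are powers of two not exceeding $D$. There are at most $1+\log_2D$ of them, and
$$\sum_G\sqrt{G\log(2D/G)}\le C\sqrt D.$$
Since $D\le CL$, summing over the levels proves termination and both bounds. ∎

**Corollary 4.5.** *Assume (S) and (F), and suppose that $d_n^R\le C_0\exp(-c_0n^\beta)$ for all $n$, with $C_0,c_0,\beta>0$. For fixed $J,\rho,C_0,c_0,\beta$, Algorithm 4.1 reaches accuracy $O(\delta)$ with $O(L^{1/\beta+1/2})$ applications of $B$.*

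*Proof.* Apply Theorem 4.4 with $n=O(L^{1/\beta})$. ∎

**Remark 4.6.** If one takes $h=1$ and $s_1=1$ and always sweeps, Algorithm 4.1 becomes the weak greedy method with warm-started Richardson snapshots. Parts (a) and (c) of Lemma 4.3 then give the count $Cn(L+J\log L)$ quoted in the introduction. In the setting of Corollary 4.5 that count is $O(L^{1/\beta+1})$. Since $2\sqrt{JL}\le J+L$, the bound of Theorem 4.4 is never of larger order.
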